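\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of Analyst Monotonicity\\
for Multi-Analyst Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts who study the same sensitive dataset draw on a single privacy budget.
The Waterfilling Mechanism of Pujol, Wu, Fain and Machanavajjhala lets them pool
their shares. Its main guarantee, Analyst Monotonicity, says that admitting a new
analyst harms neither the newcomer nor anyone already present.

We prove this guarantee in a few lines from one observation: queries placed in
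the same bucket never cancel, whatever vector they are applied to. The proof has
no auxiliary lemmas, induction or case analysis. It needs no rank assumption and
gives the guarantee for each query separately. It also weakens the column
normalization assumed in the original proof to a condition that we show is
necessary.
\end{abstract}

\section{Introduction}

A statistical agency usually serves many users with one release. Under
differential privacy \cite{DMNS}, the budget spent on one user's questions is
unavailable to the others. Answering everyone jointly avoids paying twice for the
same question, but users have reason to agree only if they are protected from the
effects of each other's requests.

\subsection{The analyst monotonicity problem}

Pujol, Wu, Fain and Machanavajjhala \cite{PWFM} formalized this protection and
designed the Waterfilling Mechanism to provide it. Their main theorem
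\cite[Theorem~5]{PWFM} states that nobody's expected error rises when one more
analyst joins a collective.

Their proof rests on three lemmas \cite[Lemmas~3--5]{PWFM}. The first tracks the
sensitivity as queries are inserted one at a time, with separate cases for old
and new buckets. The second treats rescaling the rows of a strategy matrix, and
the third treats appending rows. Each of the last two constructs a solution of a
linear system and appeals to the minimum-norm property of the pseudoinverse. An
arrival is then decomposed into these two operations.

\subsection{Contributions}

\begin{itemize}
\item We replace all three lemmas by one scalar identity, the equality case of
the triangle inequality. It controls both the noise and the reconstruction, and
it compares any two nested collectives directly (Theorem~\ref{thm:main}).
\item We obtain the full theorem of \cite{PWFM} as a special case
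(Corollary~\ref{cor:mono}). Our version holds query by query, allows strategies
of any rank, and assumes less about their columns.
\item We show that the remaining assumption on the columns cannot be weakened
(Theorem~\ref{thm:sharp}). This result is not used in the main proof.
\end{itemize}

\section{Background}

\noindent\textbf{Data and queries.}
The data is a vector of counts $x\in\mathbb{R}^n$, and adding or removing a
record changes one count by one. A query is a real row vector $w$, with answer
$wx$. Workloads and strategies are matrices whose rows are queries. A strategy
\emph{supports} the queries in its row space.

\medskip\noindent\textbf{Linear algebra.}
For a matrix $M$, we write $\|M\|_1$ for the largest $L_1$ norm of a column and
$\|M\|_{\op}$ for the Euclidean operator norm, so that
$\|uM\|_2\le\|u\|_2\|M\|_{\op}$ for row vectors $u$. The standard basis vectors
are $e_1,\dots,e_n$. Of the pseudoinverse $M^+$ we use only that $MM^+$ and
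$M^+M$ are the orthogonal projections onto the column space and the row space of
$M$. In particular, $w=wM^+M$ when $M$ supports $w$.

\medskip\noindent\textbf{The Matrix Mechanism.}
Let $\eta$ have independent Laplace entries of scale $\sigma$. Releasing
$Mx+\eta$ is $\epsilon$-differentially private if $\sigma\ge\|M\|_1/\epsilon$
\cite{DMNS,LHRMM}. The Matrix Mechanism \cite{LHRMM} answers a supported query
$w$ by $wM^+(Mx+\eta)=wx+wM^+\eta$. The expected squared error of this answer is
\begin{equation}\label{eq:error}
2\sigma^2\,\|wM^+\|_2^2 .
\end{equation}

\section{Problem Formulation}

\subsection{Setting}

Analyst $l$ has a workload $W_l$ and a weight $s_l>0$, and is entitled to the
budget $s_l\epsilon$. A \emph{collective} is a finite nonempty set $S$ of
analysts. Its budget is $s_S\epsilon$, where $s_S=\sum_{l\in S}s_l$. We do not
need the weights to sum to one. For $i\in S$, let $\Err_i(S)$ be the expected
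squared error, summed over the rows of $W_i$, when the mechanism is run for $S$
with this budget.

A selection step, such as HDMM \cite{HDMM}, gives each analyst a strategy $A_l$
that supports the rows of $W_l$ and is scaled so that $\|A_l\|_1=1$. Selection
does not depend on the collective, so we regard the strategies as fixed. If it is
randomized, one conditions on its outcomes and averages.

\subsection{Desiderata}

\begin{definition}[Analyst Monotonicity \cite{PWFM}]
A mechanism is analyst monotone if, for every collective $S$, every $i\in S$ and
every $j\notin S$,
\begin{align}
\Err_i(S\cup\{j\})&\le \Err_i(S), \label{eq:old}\\
\Err_j(S\cup\{j\})&\le \Err_j(\{j\}). \label{eq:new}
\end{align}
\end{definition}

When $S\cup\{j\}$ is the set of all analysts, \eqref{eq:old} is called
\emph{Non-Interference} and \eqref{eq:new} is called the \emph{Sharing Incentive}.

\subsection{Problem Statement}

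Say that a strategy has \emph{unit columns} if each of its columns has $L_1$
norm~$1$.

\begin{problem}
Prove that the $0$-Waterfilling Mechanism is analyst monotone for all workloads
and weights, given that the selected strategies have unit columns.
\end{problem}

The unit-column hypothesis comes from \cite{PWFM}. It is stated in their Lemma~3
and used for every analyst in the proof of their Theorem~5, although the
statement of that theorem does not repeat it. If it is simply dropped,
\eqref{eq:old} becomes false (Example~\ref{ex:counter}).

\section{The Waterfilling Mechanism}

For a collective $S$, the $0$-Waterfilling Mechanism \cite[Algorithm~4]{PWFM}
proceeds as follows.
\begin{enumerate}
\item \textbf{Collect.} List the nonzero rows of the matrices $s_lA_l$,
$l\in S$, with multiplicity. Put two rows in the same \emph{bucket} exactly when
their cosine similarity is $1$, that is, when they are positive multiples of each
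other. The matrix $M_S$ has one row for each bucket, equal to the sum of that
bucket.
\item \textbf{Measure.} Release $M_Sx+\eta$, with Laplace noise of scale
$\sigma_S=\|M_S\|_1/(s_S\epsilon)$.
\item \textbf{Reconstruct.} Answer each query $w$ by $wM_S^+(M_Sx+\eta)$.
\end{enumerate}

\begin{example}
Consider a two-cell version of the running example of \cite{PWFM}, with
$\epsilon=1$ and weights $1/3$. Alice and Bob use the identity matrix as workload
and strategy, while Carol uses the total $(1,1)$. The bucket sums are $(2/3,0)$,
$(0,2/3)$ and $(1/3,1/3)$. When Carol joins the other two, each of their errors
falls from $9$ to $15/2$, and hers falls from $18$ to $6$.
\end{example}

\begin{theorem}\label{thm:main}
Let $i\in S\subseteq T$, and suppose that
\begin{equation}\label{eq:common}
\text{there is a column $c$ with }\|A_le_c\|_1=1\text{ for all }l\in S.
\tag{C}
\end{equation}
Then each query of $W_i$ has no more expected squared error under $T$ than under
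$S$. In particular, $\Err_i(T)\le\Err_i(S)$.
\end{theorem}

We show that neither factor in \eqref{eq:error} can grow, using the same identity
for both.

\begin{proof}
The rows in a bucket $B$ are positive multiples of each other, so
\begin{equation}\label{eq:key}
\Bigl|\sum_{v\in B}vz\Bigr|=\sum_{v\in B}|vz|
\qquad\text{for every } z\in\mathbb{R}^n .
\end{equation}

\emph{Noise.} Summing \eqref{eq:key} over the buckets gives
$\|M_Sz\|_1=\sum_{l\in S}s_l\|A_lz\|_1$, and likewise for $T$. Taking
$z=e_1,\dots,e_n$ yields $\|M_T\|_1\le s_T$ and, by \eqref{eq:common},
$\|M_S\|_1=s_S$. Hence $\sigma_T\le1/\epsilon=\sigma_S$.

\emph{Reconstruction.} Passing from $S$ to $T$ only adds terms to the right side
of \eqref{eq:key} and opens new buckets, so $\|M_Sz\|_2\le\|M_Tz\|_2$ for all
$z$. Therefore
\[
\|M_SM_T^+y\|_2\le\|M_TM_T^+y\|_2\le\|y\|_2\qquad\text{for all } y,
\]
that is, $\|M_SM_T^+\|_{\op}\le1$. Every row of $A_i$ is a multiple of a bucket
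sum, so $M_S$ and $M_T$ both support each query $w$ of $W_i$, and
\[
\|wM_T^+\|_2=\|(wM_S^+)(M_SM_T^+)\|_2\le\|wM_S^+\|_2 . \qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem~5]{PWFM}}]\label{cor:mono}
With unit-column strategies, the $0$-Waterfilling Mechanism is analyst monotone,
and so satisfies Non-Interference and the Sharing Incentive.
\end{corollary}

\begin{proof}
Every collective satisfies \eqref{eq:common}. Apply Theorem~\ref{thm:main} to
$S\subseteq S\cup\{j\}$ for \eqref{eq:old}, and to $\{j\}\subseteq S\cup\{j\}$
for \eqref{eq:new}.
\end{proof}

A single analyst always satisfies \eqref{eq:common}, since $\|A_j\|_1=1$. Thus
\eqref{eq:new} and the Sharing Incentive hold even without unit columns.

\medskip\noindent\textbf{Necessity of the column condition.}
The proof of the main theorem is complete. The rest of this section shows that
\eqref{eq:common} is exactly the hypothesis that \eqref{eq:old} requires.

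\begin{example}\label{ex:counter}
Again let $\epsilon=1$ and let the weights be $1/3$. Alice asks $(1,0)$, Bob and
Carol ask $(0,1)$, and each uses that query as strategy. When Carol joins Alice
and Bob, the merged strategy changes from $\diag(1/3,1/3)$ to $\diag(1/3,2/3)$
and the noise scale from $1/2$ to $2/3$. Alice's error rises from $9/2$ to $8$.
Full rank does not help. If Alice's strategy is $\diag(1,1/7)$ and the other two
are $\diag(1/7,1)$, her error rises from $9/2$ to $50/9$.
\end{example}

\begin{theorem}\label{thm:sharp}
If $S$ violates \eqref{eq:common}, there is a newcomer whose arrival strictly
increases the error of every member of $S$ with a nonzero workload.
\end{theorem}

\begin{proof}
Put $a=\|M_S\|_1$ and $s=s_S$. As \eqref{eq:common} fails, we have $n\ge2$, and
the formula for $\|M_Sz\|_1$ above gives $0<a<s$. Let column $c$ of $M_S$ have
norm $a$. There are infinitely many pairwise nonparallel rows $v\in[0,1]^n$ with
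$v_c=1$, so we can choose one that is parallel to no row of $M_S$. Give the
newcomer $j$ workload and strategy $v$ and weight $t>0$, and let $T=S\cup\{j\}$.

The matrix $M_T$ is $M_S$ with the extra row $tv$. Hence $\|M_T\|_1=a+t$ and
$\|M_TM_S^+\|_{\op}^2\le1+\kappa t^2$, where $\kappa=\|vM_S^+\|_2^2$. Each query
$w$ of a member $i$ satisfies $wM_S^+=(wM_T^+)(M_TM_S^+)$. If $W_i\ne0$, then
$\Err_i(S)>0$ and \eqref{eq:error} gives
\[
\frac{\Err_i(T)}{\Err_i(S)}
\ge\Bigl(\frac{1+t/a}{1+t/s}\Bigr)^2\frac1{1+\kappa t^2}
=1+2\Bigl(\frac1a-\frac1s\Bigr)t+O(t^2).
\]
This exceeds $1$ for small $t>0$.
\end{proof}

A curator who wants Analyst Monotonicity for arbitrary strategies can fix the
noise scale at $1/\epsilon$. This is $s_S\epsilon$-differentially private because
$\|M_S\|_1\le s_S$, and it changes nothing when the strategies have unit columns.
The reconstruction half of the proof of Theorem~\ref{thm:main}, which does not
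use \eqref{eq:common}, then gives both \eqref{eq:old} and \eqref{eq:new}.

\section{Related Work}

The mechanism, the theorem, and the plan of treating noise and reconstruction
separately are due to Pujol et al.\ \cite{PWFM}, whose proof is the only earlier
one we know. The case $z=e_c$ of \eqref{eq:key} appears, one insertion at a time,
in their computation of the sensitivity. Our simplification comes from using the
identity for all $z$, so that it settles the reconstruction as well.

The passage from $\|M_Sz\|_2\le\|M_Tz\|_2$ to a contraction is a classical idea.
It is the finite-dimensional form of Douglas's factorization argument
\cite{Douglas}, and we have written out the one line it takes. It is closely
related to the Loewner ordering of information matrices in experimental design
\cite{Pukelsheim}. In the privacy literature, Li et al.\ \cite{LHRMM} use the
fact that extra strategy rows cannot hurt at a fixed noise level, and Zhang et
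al.\ \cite{Ektelo} prove it with the Sherman--Morrison formula. Later work on
multiple analysts treats online query answering \cite{PSFM} and per-analyst
privacy accounting \cite{DProvDB}.

\section{Future Work}

Implementations of Waterfilling also merge rows whose cosine similarity is at
least $1-\tau$, for a small $\tau>0$. Like the theorem of \cite{PWFM}, our results
concern $\tau=0$. Identity \eqref{eq:key} fails for rows that are only nearly
parallel, and it would be useful to know which conditions on the strategies give
an approximate guarantee in that case.

\section{Conclusion}

Waterfilling is analyst monotone because nothing cancels inside a bucket. In the
$L_1$ norm, this makes the sensitivity grow in step with the budget. In the $L_2$
norm, it makes a larger collective measure every direction at least as strongly
as a smaller one.

\end{document}
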